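\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb S^1}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title{A Sample Complexity Trichotomy for Generic Keys in Bilinear Compressive Security}
\author{Claude}
\date{Autonomous unpublished manuscript}
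\maketitle

\begin{abstract}
Bilinear Compressive Security (BCS) encrypts a plaintext $x$ as $h*Qx$, where $Q\in\C^{m\times n}$ is the key and $h$ is a fresh random filter. Flinth et al.\ showed that the codewords $Qx_k$, each known up to a phase, determine all keys exactly when the plaintexts do phase retrieval. They left open when a typical key is determined, and whether the $\epsilon^{-2}$ sample cost of their attack can be reduced.

We answer both questions for almost every key with $m\geq2$ rows and for every family of nonzero plaintexts. The key is determined if and only if the plaintexts span $\C^n$ and, whenever they are split into $p\geq2$ groups, the ranks of the groups sum to at least $n+p/(2m)$. For noiseless ciphertexts and Gaussian filters whose support is aperiodic with positive probability, we then find the number of encryptions per plaintext needed to recover the key to accuracy $\epsilon$, up to scale and cyclic shift. If the criterion fails, no number suffices. If the ranks always sum to at least $n+(p-1)/m$, a number independent of $\epsilon$ suffices. In every other case, order $\epsilon^{-2}$ is sufficient and, in the local minimax sense, necessary. These bounds are information-theoretic, with constants that depend on the instance.

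Finally, for random $s$-sparse plaintexts with fixed $s\geq2$, every key without a zero column has threshold $(1+o(1))(n/s)\log n$ for being determined by its codewords up to phase. Sparse rows therefore give no quadratic threshold unless the key erases a coordinate of the message.
\end{abstract}

\section{Introduction}

A compressed sensing matrix $Q\in\C^{m\times n}$ that is known only to the sender and the receiver of a sparse message $x$ can serve as an encryption key. Since the ciphertext $Qx$ is linear in $x$, such a key does not survive $n$ linearly independent known plaintexts.

\subsection{Bilinear compressive security}

BCS \cite{icc,source} replaces $Qx$ by the circular convolution $h*Qx$ with a random sparse filter $h$, which the receiver removes by blind deconvolution. If the law of $h$ is invariant under unit scalars, an eavesdropper Eve who knows the plaintexts $x_1,\dots,x_M$ learns at most
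\[
\Phi([Q])=([Qx_1],\dots,[Qx_M]),
\]
where brackets denote classes modulo a unit scalar. Flinth, Einsele, Kylberg, Orlicki and Wunder \cite{source} prove that $\Phi$ is injective if and only if the $x_k$ do phase retrieval. For plaintexts of bounded sparsity this requires $\Omega(n^2)$ of them. They also give a covariance attack, which uses order $\epsilon^{-2}$ encryptions per plaintext for accuracy $\epsilon$.

Their discussion raises three questions. Which plaintexts determine a \emph{typical} key? Can another attack manage with fewer encryptions? And can keys with sparse rows, which show a quadratic threshold in their experiments, be used to protect the scheme?

\subsection{Earlier work on identifiability}

For $m=1$, the first question is almost-everywhere phase retrieval. Over the reals, Fickus, Mixon, Nelson and Wang \cite{fmnw} characterize the frames that achieve it by a rank inequality for partitions into two groups. Over the complex numbers, $2n$ generic vectors suffice \cite{bce,hrwx}, and Xu \cite{xu} recently proved that no $2n-1$ vectors do. Draisma et al.\ \cite{amoeba} compute the dimension of the set of magnitude measurements for every complex frame. Their formula decides whether a generic signal has finitely many competitors, but not whether it has none.

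For $m\geq2$, inverting $\Phi$ is a blind phase calibration problem with $m$ snapshots, and a case of phase retrieval from partially coherent observations \cite{kornprobst}. Li, Lee and Bresler \cite{llb} solve the linear relaxation, in which the phases become arbitrary complex gains, for generic vectors $x_k$. We know of no earlier uniqueness criterion for unknown phases and arbitrary $x_k$. This generality matters for BCS, since the plaintexts are sparse and Eve need not be the one who chooses them.

\subsection{Contributions}

\begin{itemize}
\item For $m\geq2$, we characterize all plaintext families for which $\Phi$ determines a generic key (Theorem~\ref{th:criterion}). The criterion depends only on the ranks of subfamilies. The main step uses a linear version of Kneser's addition theorem to exclude distant competitors of the key.

\item For Gaussian filters whose support is aperiodic with positive probability, we sort all plaintext families into three classes (Theorem~\ref{th:rates}). A generic key is either not identifiable, or costs $\Theta(\epsilon^{-2})$ encryptions per plaintext, or can be recovered exactly up to scale and shift. In the middle class no attack improves the exponent in \cite{source}. All three classes contain $2$-sparse families when $n\geq2m$.

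\item For random plaintexts of fixed sparsity $s\geq2$, we show that the threshold for $\Phi$ to determine the key is $(1+o(1))(n/s)\log n$ for every key without a zero column (Theorem~\ref{th:random}).
\end{itemize}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:security} states the criterion, and Section~\ref{sec:proof} proves it. Section~\ref{sec:finite} treats finitely many samples and Section~\ref{sec:random} random plaintexts. A discussion and a conclusion follow.

\section{System model}\label{sec:model}

\subsection{Notation}

Throughout, $m,n\geq2$. We write $[M]=\{1,\dots,M\}$, $\iota$ for the imaginary unit and $\T$ for the unit circle. Vectors in $\C^m$ are indexed by $\Z_m$. The cyclic shift on $\C^m$ is $\tau$, and $F$ is the Fourier matrix. Vectors in $\C^M$ are multiplied entrywise, with unit $\one$. Such a vector is \emph{constant} if it is a multiple of $\one$.

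A statement holds for \emph{generic} points of a vector space if it holds outside a proper real algebraic subset. It then holds on an open set of full measure. The exceptional set of keys may depend on the plaintexts.

The plaintexts $x_1,\dots,x_M\in\C^n$ are nonzero and form the columns of a matrix $X$. For generic $Q$, no $FQx_k$ has a zero entry, and we always include this among the genericity assumptions. In particular, $Qx_k$ is invertible under convolution and the $m$ lines $\C\tau^aQx_k$, $a\in\Z_m$, are distinct.

\subsection{Adversarial model}

Eve knows $X$ and the filter distribution $\cD$. She observes
\[
y_{k,p}=h_{k,p}*Qx_k,\qquad k\in[M],\ p\in[r],
\]
without noise, where the $h_{k,p}\sim\cD$ are independent. An \emph{attack} is any estimator of $Q$ from these data. We do not restrict its running time. We use the filter model of \cite{source} with a nondegeneracy condition.

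\begin{defi}[Admissible filters]
A set $T\subseteq\Z_m$ is \emph{aperiodic} if $T+a\neq T$ for all $a\neq0$. The distribution $\cD$ is \emph{admissible} if $h=z\odot\xi$, where $\xi$ is a circularly symmetric complex Gaussian vector with positive definite covariance, $z\in\{0,1\}^m$ is independent of $\xi$, and
\[
\pi_0:=\Prob(\supp z\text{ is aperiodic})>0.
\]
\end{defi}

This covers independent Bernoulli supports and uniformly random supports of any size $1\leq\sigma<m$. With white $\xi$, these are filters on which the covariance attack of \cite{source} fails.

Rescaling or shifting the key only rescales or shifts the filter that the receiver has to find. We therefore measure the error between nonzero keys by the pseudometric
\[
\Delta(Q,Q')=\min_{\theta\in\T,\ a\in\Z_m}
\left\|\frac{Q}{\|Q\|_{\mathrm F}}-\theta\tau^a\frac{Q'}{\|Q'\|_{\mathrm F}}\right\|_{\mathrm F}.
\]

\section{Security analysis}\label{sec:security}

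\subsection{Preliminaries}

We say that $\Phi$ \emph{determines} $Q$ if $\Phi([Q'])=\Phi([Q])$ implies $[Q']=[Q]$. The competitor $Q'$ ranges over all of $\C^{m\times n}$.

For $P\subseteq[M]$, let $\rk P$ be the dimension of the span of $(x_k)_{k\in P}$. For a partition $\cP$ of $[M]$ into $|\cP|$ nonempty blocks, put
\[
\delta(\cP)=\sum_{P\in\cP}\rk P-n.
\]
We call $\cP$ \emph{nontrivial} if $|\cP|\geq2$.

\begin{defi}[Partition conditions]
We consider two conditions on the plaintexts.
\begin{enumerate}[(I)]
\item They span $\C^n$, and $|\cP|\leq2m\,\delta(\cP)$ for every nontrivial partition $\cP$.
\item $|\cP|\leq m\,\delta(\cP)+1$ for every partition $\cP$.
\end{enumerate}
\end{defi}

Condition (II) implies (I). Indeed, the trivial partition shows that the plaintexts span, and a nontrivial one has $\delta\geq1$, so that $m\delta+1\leq2m\delta$.

\subsection{The identifiability criterion}

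\begin{theo}\label{th:criterion}
Let $m\geq2$, and let $x_1,\dots,x_M\in\C^n$ be any nonzero vectors. If {\rm(I)} holds, then $\Phi$ determines a generic key. If {\rm(I)} fails, then a generic key is not determined by $\Phi$.
\end{theo}

The proof is given in the next section. To interpret (I), rotate the codewords of each block of $\cP$ by a common phase. This gives $|\cP|-1$ free parameters, and the rotated codewords come from a key if they satisfy $2m\delta(\cP)$ real equations. Condition (I) asks that each such system be overdetermined. The theorem says that no special position of the plaintexts creates further solutions.

\begin{rem}
This is false for $m=1$. Any $M\geq2n$ real vectors in general position satisfy (I) with $m=1$, but they do not distinguish a row vector from its complex conjugate.
\end{rem}

\begin{rem}
Both conditions can be tested with polynomially many rank computations. For spanning plaintexts, (II) says that the trivial partition minimizes $\sum_P(m\rk P-1)$, and (I) says that it minimizes $\sum_P(2m\rk P-1-1/M)$. These minima are Dilworth truncations of submodular functions \cite[Ch.~48]{schrijver}. For plaintexts in general position, (II) reduces to the inequality $M-1\leq m(M-n)$ of \cite{llb}.
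\end{rem}

\subsection{An example with sparse plaintexts}

Neither condition is a matter of counting plaintexts. Let $3\leq\ell\leq n+1$, and form a cycle on $\ell$ of the vertices $0,1,\dots,n$. Assign every other vertex to one edge of the cycle. Complete each cycle edge and its assigned vertices to a clique. The \emph{necklace} consists of one plaintext $e_i-e_j$ for each edge $ij$ of the resulting graph, where $e_0=0$. These plaintexts are $2$-sparse and pairwise nonparallel. For fixed $\ell$ there are $\Theta(n^2)$ of them.

\begin{prop}\label{prop:necklace}
The necklace satisfies {\rm(I)} if and only if $\ell\leq2m$. It satisfies {\rm(II)} if and only if $\ell\leq m+1$.
\end{prop}

\begin{proof}
The partition into cliques has $\ell$ blocks and $\delta=1$, so both bounds are necessary. For sufficiency it is enough to prove $|\cP|\leq(\ell-1)\delta(\cP)+1$ for all $\cP$.

The graph can be built from one edge by repeatedly joining two distinct old vertices by a path of $j\leq\ell-1$ edges with new inner vertices. We follow the restriction of $\cP$ through this process, computing $\delta$ with the current total rank in place of $n$. At the start, $|\cP|=1$ and $\delta=0$. A new path raises the total rank by $j-1$. Its edges are linearly independent, and every proper subset of them is independent modulo the old span. If the path lies in one old block, then $|\cP|$ is unchanged and $\delta$ does not decrease. Otherwise the block ranks grow by $j$ in total, so $\delta$ grows by one, while $|\cP|$ grows by at most $\ell-1$.
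\end{proof}

\section{Proof of Theorem~\ref{th:criterion}}\label{sec:proof}

We first describe the infinitesimal ambiguities. Let $\K$ be $\R$ or $\C$, and let $V$ be a subspace of a direct sum $E_1\oplus\dots\oplus E_M$ of finite-dimensional $\K$-spaces. A vector $d\in\K^M$ acts by multiplying the $k$th summand by $d_k$. For a partition $\cP$, let $\K^\cP\subseteq\K^M$ consist of the vectors that are constant on each block. With $\one_P$ the indicator vector of $P$, put
\[
V^\cP=\bigoplus_{P\in\cP}\one_PV,\qquad
\cK_\K(v)=\{d\in\K^M:dv\in V\}\quad(v\in V).
\]
The next lemma is a form of Lov\'asz's theorem on Dilworth truncation \cite{lovasz}. We include a proof by the differentiation argument that also underlies \cite{amoeba}.

\begin{lem}\label{lem:lovasz}
For generic $v\in V$, the following hold.
\begin{enumerate}[(a)]
\item If $d\in\cK_\K(v)$ and $\cP$ is the partition into level sets of $d$, then $V+\K^\cP v=V^\cP$.
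\item $\dim_\K\cK_\K(v)=\max_\cP\big(|\cP|-\dim_\K(V^\cP/V)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $L_{\cP,v}:\K^\cP\to V^\cP/V$ send $d$ to the class of $dv$. Choose $v$ so that each of these finitely many maps has its largest possible rank.

(a) Let $u\in V$. The kernel of $L_{\cP,v+tu}$ has constant dimension for small real $t$. Hence there is a smooth curve $d(t)\in\K^\cP$ with $d(0)=d$ and $d(t)(v+tu)\in V$. Differentiating at $0$ gives $du\in V+\K^\cP v$. Thus $V+\K^\cP v$ is invariant under $d$. The polynomials in $d$ make up all of $\K^\cP$, so this space contains $V^\cP$. The reverse inclusion is clear.

(b) The inequality $\geq$ follows from $\ker L_{\cP,v}\subseteq\cK_\K(v)$. Choose $d\in\cK_\K(v)$ that separates every pair of indices separated by some element of $\cK_\K(v)$, and let $\cP$ consist of its level sets. Then $\cK_\K(v)=\ker L_{\cP,v}$, and $L_{\cP,v}$ is onto by (a). This gives equality.
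\end{proof}

Let $C\subseteq\C^M$ be the row space of $X$. Its restriction to $P\subseteq[M]$ has dimension $\rk P$. If the plaintexts span, then $Q\mapsto QX$ identifies the keys with the space $C^m$ of matrices $B$ whose rows $b_j$, $j\in\Z_m$, lie in $C$. Here $dB$ has rows $db_j$. Lemma~\ref{lem:lovasz} with $V=C^m$ and $E_k=\C^m$ gives, for generic $B$,
\begin{align}
\dim_\R\cK_\R(B)&=\max_\cP\big(|\cP|-2m\delta(\cP)\big),\label{eq:real}\\
\dim_\C\cK_\C(B)&=\max_\cP\big(|\cP|-m\delta(\cP)\big).\label{eq:complex}
\end{align}
So (I) implies $\cK_\R(B)=\R\one$, and (II) is equivalent to $\cK_\C(B)=\C\one$.

We can now prove the negative half of the theorem. Its borderline case uses the mod $2$ degree, as in \cite{xu}.

\begin{prop}\label{prop:necessary}
If {\rm(I)} fails, then for generic $Q$ there is a key $Q'$ with $\Phi([Q'])=\Phi([Q])$ and $\Delta(Q,Q')>0$.
\end{prop}

\begin{proof}
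If the plaintexts do not span, take any $Q'\neq Q$ with $Q'X=QX$.

Otherwise, the maximum $\mu\geq1$ in \eqref{eq:real} is attained by a nontrivial partition $\cP$. Put $B=QX$. Let $\Theta$ be the torus of vectors in $\C^\cP\cap(\T)^M$ that equal $1$ on a fixed block, and consider
\[
f:\Theta\to(C^\cP)^m/C^m\cong\R^{2m\delta(\cP)},\qquad f(\theta)=\theta B+C^m.
\]
We have $f(\one)=0$ and $\dim\Theta=|\cP|-1\geq1$. By \eqref{eq:real}, the real map $L_{\cP,B}$ has rank at least $|\cP|-\mu=2m\delta(\cP)$, so it is onto. It also annihilates $\one$. Hence the differential $d\mapsto\iota dB+C^m$ of $f$ at $\one$ is onto.

If $\mu\geq2$, then $f^{-1}(0)$ has positive dimension near $\one$. If $\mu=1$, then the domain and the target have the same dimension. Since $\Theta$ is compact, $f$ is not onto, so its mod $2$ degree is zero \cite[\S4]{milnor}. Therefore $0$ cannot be a regular value with exactly one preimage. In both cases $f$ has a zero $\theta\neq\one$. This $\theta$ is nonconstant, and $\theta B=Q'X$ for some key $Q'$.

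In all cases $Q'x_k=\theta_kQx_k$, where $\theta=\one$ if the plaintexts do not span. Suppose that $Q'=\alpha\tau^aQ$ for a scalar $\alpha$. Since the lines $\C\tau^aQx_k$ are distinct, $a=0$ and $\theta=\alpha\one$. This contradicts the choice of $Q'$.
\end{proof}

For the positive half we must exclude competitors anywhere in the key space. We need two more lemmas. The first is a weak form of Kneser's theorem for products of linear codes \cite{mz}, with the usual $e$-transform proof. We write $AW$ for the span of all products of an element of $A$ and an element of $W$.

\begin{lem}\label{lem:kneser}
Let $A,W,U$ be complex subspaces of $\C^M$ with $\one\in A$ and $AW\subseteq U$. Suppose that $W$ contains a vector without zero entries. Then there is a subalgebra $H\ni\one$ of $\C^M$ with
\[
HW\subseteq U,\qquad \dim H\geq\dim A+\dim W-\dim U.
\]
\end{lem}

\begin{proof}
We use induction on $\dim A$. Suppose first that $Ae\subseteq W$ for every $e\in W$ without zero entries. Such $e$ are dense in $W$, so $AW\subseteq W\subseteq U$, and the algebra generated by $A$ works.

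Otherwise choose such an $e$ with $Ae\not\subseteq W$. Put $A'=A\cap e^{-1}W$ and $W'=W+Ae$. Then $\one\in A'\subsetneq A$, $A'W'\subseteq AW$ and $\dim A'+\dim W'=\dim A+\dim W$. Since $W\subseteq W'$, the algebra obtained for $(A',W',U)$ works.
\end{proof}

\begin{lem}\label{lem:nosplit}
Assume {\rm(I)}, and let $B\in C^m$ be generic. For no nontrivial partition $\cP$ and no $j\in\Z_m$ does $C^m+\R^MB$ contain all matrices whose $j$th row lies in $C^\cP$ and whose other rows vanish.
\end{lem}

\begin{proof}
Fix $\cP$ and $j$. The containment is an equality between the ranks of two real matrices that depend polynomially on $B$. It therefore either holds generically or fails generically. Suppose it holds generically. Permuting the rows shows that it does so for every $j$. Hence $(C^\cP)^m\subseteq C^m+\R^MB$ for generic $B$.

The space $\cK'=\{d\in\R^M:dB\in(C^\cP)^m\}$ then maps onto $(C^\cP)^m/C^m$, with $\one$ in the kernel. So
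\[
\dim\cK'\geq2m\delta(\cP)+1.
\]
On the other hand, the condition defining $\cK'$ separates over the blocks of $\cP$. For each block $P$, apply Lemma~\ref{lem:lovasz}(b) to the generic point $B|_P$ of $(C|_P)^m$. The maximizing partitions $\cR_P$ of the blocks combine to a refinement $\cR$ of $\cP$, and
\[
\dim\cK'=\sum_{P\in\cP}\Big(|\cR_P|-2m\Big(\sum_{R\in\cR_P}\rk R-\rk P\Big)\Big)
=|\cR|-2m\delta(\cR)+2m\delta(\cP).
\]
As $\cR$ is nontrivial, (I) bounds this by $2m\delta(\cP)$, a contradiction.
\end{proof}

The next proposition is the main step. The vectors $\chi_j$ will account for unknown shifts in Section~\ref{sec:finite}.

\begin{prop}\label{prop:sufficient}
Assume {\rm(I)}, and fix $\chi_j\in(\T)^M$ for $j\in\Z_m$. For generic $B\in C^m$, if $\theta\in(\T)^M$ satisfies $\theta\chi_jb_j\in C$ for all $j$, then every $\theta\chi_j$ is constant.
\end{prop}

\begin{proof}
Suppose not. The exceptional matrices $B$ form a semialgebraic set, which then has nonempty interior. By semialgebraic choice and generic smoothness \cite{bcr}, there is a nonempty open set $\mathcal O\subseteq C^m$ on which an offending $\theta=\theta(B)$ can be chosen smoothly. Put
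\[
C_j=(\theta\chi_j)^{-1}C,\qquad W_j=C\cap C_j,\qquad U_j=C+C_j.
\]
Then $b_j\in W_j$. After shrinking $\mathcal O$, there are integers $c_j$, independent of $B$, with
\[
\dim W_j=n-c_j,\qquad\dim U_j=n+c_j.
\]
We may also assume that every $B\in\mathcal O$ has no zero entries, satisfies \eqref{eq:real} and Lemma~\ref{lem:nosplit}, and has rows that satisfy Lemma~\ref{lem:lovasz} for $V=C$ and $\K=\C$.

We have $c_j=0$ if and only if $\theta\chi_j$ is constant. Indeed, if $\theta\chi_jC=C$, then the level sets of $\theta\chi_j$ form a partition with $C^\cP=C$. This means $\delta(\cP)=0$, so $\cP$ is trivial by (I). Hence some $c_j$ is positive.

\emph{Step 1: the phases vary in many directions.}
Fix $B\in\mathcal O$. The derivative of $\theta$ in a direction $\dot B\in C^m$ has the form $\iota d\theta$ with $d\in\R^M$. Let $D\subseteq\R^M$ be spanned by $\one$ and all these vectors $d$.

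Since $W_j$ has constant dimension, each $w\in W_j$ extends locally to a smooth section of the spaces $W_j$. Differentiating $\theta\chi_jw\in C$ gives
\begin{equation}\label{eq:derivative}
\dot w+\iota dw\in C_j,\qquad\text{where }\dot w\in C.
\end{equation}
Consequently,
\begin{equation}\label{eq:product}
DW_j\subseteq U_j\qquad\text{for all }j.
\end{equation}
For the section $w=b_j$, \eqref{eq:derivative} reads $db_j\equiv\iota\dot b_j$ modulo $C_j$. The rows $\dot b_j\in C$ can be chosen freely. So $d\mapsto(db_j)_j$ maps $D$ onto $\prod_jU_j/C_j$, with $\one$ in the kernel, and
\begin{equation}\label{eq:dimD}
\dim_\R D\geq1+2\sum_jc_j.
\end{equation}
If some $c_i$ were zero, then $\theta\chi_i$ would be a constant vector at every point of $\mathcal O$. This would give $D=\R\one$, contradicting \eqref{eq:dimD}. Thus all $c_j$ are positive.

\emph{Step 2: no $U_j$ contains $C^\cP$ for a nontrivial $\cP$.}
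Consider the map $d\mapsto(db_j)_j$ again, now from $D$ to $\prod_jU_j/C$. Its kernel is $\R\one$, because $\cK_\R(B)=\R\one$. Its target has real dimension $2\sum_jc_j$, so it is onto by \eqref{eq:dimD}. Hence $\prod_jU_j\subseteq C^m+\R^MB$, and Lemma~\ref{lem:nosplit} proves the claim.

\emph{Step 3: some $U_j$ does contain such a space.}
Choose $j$ with $c=c_j$ minimal, and put $A=D+\iota D$. Since $m\geq2$,
\[
\dim_\C A=\dim_\R D\geq2mc+1\geq4c+1.
\]
By \eqref{eq:product} and Lemma~\ref{lem:kneser}, there is an algebra $H\ni\one$ with $HW_j\subseteq U_j$ and $\dim H\geq2c+1$. The map $H\to U_j/C$, $d\mapsto db_j$, has a kernel of dimension at least $c+1\geq2$. So there is a nonconstant $d\in H$ with $db_j\in C$. Its level sets form a nontrivial partition $\cP$, and $\C^\cP\subseteq H$ because $H$ is an algebra. Lemma~\ref{lem:lovasz}(a) now gives
\[
C^\cP=C+\C^\cP b_j\subseteq C+HW_j\subseteq U_j.
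\]
This contradicts Step 2.
\end{proof}

\begin{cor}\label{cor:shifts}
Assume {\rm(I)}, and let $Q$ be generic. If $Q'x_k=\theta_k\tau^{a_k}Qx_k$ for all $k$, with $\theta_k\in\T$ and $a_k\in\Z_m$, then $\theta_k$ and $a_k$ do not depend on $k$, and $Q'=\theta_1\tau^{a_1}Q$.
\end{cor}

\begin{proof}
Put $B=FQX$ and $\chi_j=(e^{-2\pi\iota ja_k/m})_{k\in[M]}$. The $j$th row of $FQ'X$ is $\theta\chi_jb_j$, and it lies in $C$. There are finitely many choices of $(a_k)_k$, so a generic $B$ satisfies Proposition~\ref{prop:sufficient} for all of them. The case $j=0$ shows that $\theta$ is constant, and then $j=1$ shows that the $a_k$ are equal. The last claim follows because the plaintexts span.
\end{proof}

Theorem~\ref{th:criterion} follows from Proposition~\ref{prop:necessary} and from Corollary~\ref{cor:shifts} with all $a_k=0$.

\section{Learning the key from finite samples}\label{sec:finite}

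We return to the ciphertexts that Eve actually sees.

\begin{theo}\label{th:rates}
Let $m\geq2$, let $\cD$ be admissible, and fix any nonzero plaintexts. There is an attack $\widetilde Q$ such that the following hold for generic $Q$, with constants $\gamma,\kappa>0$ that depend only on $Q$, $X$ and $\cD$.
\begin{enumerate}[(a)]
\item If {\rm(II)} holds, then $\Prob(\Delta(Q,\widetilde Q)>0)\leq\gamma e^{-\kappa r}$.

\item If {\rm(I)} holds and {\rm(II)} fails, then
\[
\Prob(\Delta(Q,\widetilde Q)>\epsilon)\leq\gamma e^{-\kappa r\epsilon^2}\qquad(0<\epsilon\leq1).
\]
Conversely, for every sufficiently small $\epsilon$ there is a key $Q'$ in the same generic set, with $\|Q'-Q\|_{\mathrm F}\leq\gamma\epsilon$, for which the following holds. Any attack that has error at most $\epsilon$ with probability at least $2/3$ under each of the keys $Q$ and $Q'$ needs $r\geq\kappa\epsilon^{-2}$.

\item If {\rm(I)} fails, then there is a key $Q'$ with $\Delta(Q,Q')>0$ that induces the same law of the ciphertexts as $Q$, for every $r$.
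\end{enumerate}
\end{theo}

\subsection{The lower bounds}

\begin{proof}[Proof of (c) and of the converse in (b)]
Part (c) follows from Proposition~\ref{prop:necessary}, since $h$ and $\theta h$ have the same law for $\theta\in\T$.

In case (b), \eqref{eq:complex} provides a nonconstant $d\in\C^M$ and a matrix $R$ with $Rx_k=d_kQx_k$ for all $k$. Put $Q_t=Q+tR$. For small $t>0$, this key lies in the generic set, which is open. Neither $R$ nor any $\tau^aQ$ with $a\neq0$ lies in $\C Q$. So there is $\kappa_1>0$ with $\Delta(Q,Q_t)\geq\kappa_1t$ for small $t$.

Under $Q_t$, an encryption of $x_k$ equals $(z\odot(1+td_k)\xi)*Qx_k$. Changing the key therefore amounts to multiplying the covariance of $\xi$ by $\rho=|1+td_k|^2$. The Kullback--Leibler divergence between these two Gaussian laws is $m(\rho-1-\log\rho)=O(t^2)$. By data processing and independence, the divergence between the two laws of all ciphertexts is $O(rt^2)$.

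Take $t=3\epsilon/\kappa_1$ and $Q'=Q_t$. No estimate is within $\epsilon$ of both keys. An attack as in the statement thus forces the two laws to have total variation distance at least $1/3$. By Pinsker's inequality their divergence is at least $2/9$, and so $r\geq\kappa\epsilon^{-2}$.
\end{proof}

\subsection{A matching attack}

The attack finds the direction of each codeword exactly, up to a shift, and estimates only its length.

\begin{enumerate}
\item For each $k$, choose $v_k$ to minimize $\sum_p\|v*y_{k,p}\|_0$ among all $v\in\C^m$ that are invertible under convolution. Rescale it so that $\frac1r\sum_p\|v_k*y_{k,p}\|_2^2=\E\|h\|_2^2$. Let $u_k$ be its convolution inverse.

\item Output a minimizer $\widetilde Q$ of $\max_k\big|\|Q'x_k\|_2-\|u_k\|_2\big|$ over
\[
\cL=\Big\{Q':\ Q'x_k\in\bigcup_{a\in\Z_m}\C\tau^au_k\ \text{ for all }k\Big\}.
\]
\end{enumerate}

The first objective takes finitely many values. The second is continuous and coercive on the closed set $\cL$ when the plaintexts span. So both minima exist, and the minimizers can be selected semialgebraically. If the rescaling is impossible or the output is zero, we return a fixed nonzero matrix.

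\begin{lem}\label{lem:direction}
Let $Q$ be generic. There are $\gamma,\kappa>0$ such that, for $0<\eta\leq1$, with probability at least $1-\gamma e^{-\kappa r\eta^2}$ we have
\[
u_k=\alpha_k\tau^{a_k}Qx_k,\qquad\big||\alpha_k|-1\big|\leq\eta\qquad(k\in[M])
\]
for some $\alpha_k\in\C\setminus\{0\}$ and $a_k\in\Z_m$.
\end{lem}

\begin{proof}
Fix $k$ and write $g=v*Qx_k$, so that $v*y_{k,p}=g*h_{k,p}$. For fixed $g$, the support of $g*h$ is almost surely $\supp g+\supp z$. If $\|g\|_0\geq2$, this set is at least as large as $\supp z$, and strictly larger when $\supp z$ is aperiodic. Thus
\begin{equation}\label{eq:gap}
\E\|g*h\|_0\geq\E\|h\|_0+\pi_0\qquad\text{whenever }\|g\|_0\geq2.
\end{equation}

The function $h\mapsto\|g*h\|_0$ is a sum of $m$ indicators of sets $\{h:\varphi(h)\neq0\}$, with $\varphi$ a linear form. This class of sets has VC dimension at most $m$, since a shattered set is linearly independent. Apply the Vapnik--Chervonenkis inequality \cite{vc}. Except with probability exponentially small in $r$, the empirical mean of $\|g*h\|_0$ is within $\pi_0/3$ of its expectation, simultaneously for all $g$.

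On this event, \eqref{eq:gap} forces the minimizing $g$ to have exactly one nonzero entry. Hence $u_k=\alpha_k\tau^{a_k}Qx_k$, and the normalization gives
\[
|\alpha_k|^2=\frac{\sum_p\|h_{k,p}\|_2^2}{r\,\E\|h\|_2^2}.
\]
The variable $\|h\|_2^2$ is subexponential. Bernstein's inequality and a union bound over $k$ complete the proof.
\end{proof}

\begin{proof}[Proof of (a) and of the upper bound in (b)]
Condition (I) holds in both cases. Work on the event of Lemma~\ref{lem:direction}. There, $\cL$ equals the deterministic set defined with $Qx_k$ in place of $u_k$, and so it contains $Q$. Put
\[
\nu(Q')=\max_k\big|\|Q'x_k\|_2-\|Qx_k\|_2\big|.
\]
Comparing the objective at $\widetilde Q$ and at $Q$ gives $\nu(\widetilde Q)\leq2\eta\max_k\|Qx_k\|_2$.

The function $\nu$ is continuous and coercive. By Corollary~\ref{cor:shifts}, its zeros in $\cL$ are exactly the keys $\theta\tau^aQ$. Thus, if $\eta$ is below a suitable constant, some $\theta\tau^a\widetilde Q$ lies in any prescribed neighborhood of $Q$. Replace $\widetilde Q$ by this key, which changes neither $\nu$ nor $\Delta$. Because the lines $\C\tau^aQx_k$ are distinct, we then have
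\[
\widetilde Qx_k=(1+d_k)Qx_k\qquad\text{for a small }d\in\cK_\C(QX).
\]

Under (II), the vector $d$ is constant by \eqref{eq:complex}, so $\Delta(Q,\widetilde Q)=0$. Taking $\eta$ to be a small constant proves (a).

For (b), a further small rotation of $\widetilde Q$ makes $d_1$ real. The real linear map $d\mapsto\operatorname{Re}d$ is injective on $\{d\in\cK_\C(QX):d_1\in\R\}$. Indeed, a purely imaginary element lies in $\iota\cK_\R(QX)=\iota\R\one$ and has first entry zero. Since $|1+d_k|-1=\operatorname{Re}d_k+O(|d_k|^2)$, we get $\|d\|_2=O(\nu(\widetilde Q))=O(\eta)$. Hence $\Delta(Q,\widetilde Q)=O(\eta)$, and we take $\eta$ to be a small multiple of $\epsilon$.
\end{proof}

\section{Random sparse plaintexts}\label{sec:random}

We now analyze the plaintext model behind the experiments in \cite{source}. The supports $S_1,\dots,S_M$ are independent uniform $s$-subsets of $[n]$, and the entries on them are independent complex Gaussians. We view the supports as the edges of a hypergraph on $[n]$, counted with multiplicity. Its mean degree is $\lambda=sM/n$.

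\begin{theo}\label{th:random}
Fix $s\geq2$ and let $n\to\infty$, with $m\geq2$ depending on $n$ in any way.
\begin{enumerate}[(a)]
\item If $\lambda-\log n-\log\log n\to\beta\in\R$, then the probabilities of {\rm(I)} and of {\rm(II)} both tend to $\exp(-e^{-\beta})$.

\item Let $Q=Q_n$ be any deterministic keys without zero columns. The probability that $\Phi$ determines $Q$ tends to $0$ if $\lambda-\log n-\log\log n\to-\infty$. It tends to $1$ if $\lambda-\log n-2\log\log n\to\infty$.
\end{enumerate}
\end{theo}

An edge \emph{crosses} a partition of $[n]$ if it meets at least two classes. It crosses a set if it meets both the set and its complement. For graphs, the following lemma goes back to work of Palmer and Spencer on disjoint spanning trees \cite{ps}.

\begin{lem}\label{lem:hyper}
Let $\lambda=(1+o(1))\log n$ and $\ell\in\{2,3\}$. With probability $1-o(1)$, either some vertex has degree below $\ell$, or every partition of $[n]$ into $N$ classes is crossed by at least $\ell(N-1)$ edges.
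\end{lem}

\begin{proof}
Call a vertex \emph{small} if its degree is below $5s+3$. The following hold with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item \emph{At most $\sqrt n$ edges contain a small vertex.} A given vertex is small with probability $n^{-1+o(1)}$, so Markov's inequality applies.

\item \emph{No two small vertices lie in one edge or in two intersecting edges.} The expected number of ways to choose such edges and two vertices in them is $O(M+M^2/n)=n^{1+o(1)}$. Given the choice, fewer than $10s+6$ of the other edges meet the pair with probability $n^{-2+o(1)}$.

\item \emph{For each set of size $a\leq n/\log^3n$, fewer than $2a$ edges contain two or more of its vertices.} The failure probability is at most
\[
\sum_a\binom na\binom M{2a}\Big(\frac{sa}n\Big)^{4a}\leq\sum_a\Big(O\Big(\frac{a\log^2n}{n}\Big)\Big)^a=o(1).
\]

\item \emph{Each set of size $a$ with $n/\log^3n<a\leq n/2$ is crossed by at least $Ma/(2n)$ edges.} An edge crosses it with probability at least $a/n$. By Chernoff's bound, the failure probability is at most $\sum_a(e\log^3n)^ae^{-Ma/(8n)}=o(1)$.
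\end{enumerate}

Call an edge \emph{clean} if it has no small vertex. We claim that any set $Y$ of $a$ non-small vertices, $1\leq a\leq n/2$, is crossed by at least $3s$ clean edges. For $a>n/\log^3n$ this follows from (i) and (iv). For smaller $a$, (iii) shows that at least $(5s+3)a-2sa$ edges meet $Y$ in exactly one vertex, and these edges cross $Y$. By (ii), a vertex of $Y$ shares edges with at most one small vertex. By (iii) for pairs, it shares at most three edges with that vertex. So at least $3sa$ of the edges are clean.

Now assume that all degrees are at least $\ell$, and take a partition. From each class that consists of small vertices only, choose one vertex. By (ii), its $\ell$ or more edges cross the partition, and different classes contribute different edges. For all remaining classes but at most one, the claim applies to the set of non-small vertices of the class. It gives $3s$ clean edges that meet the class and cross the partition. Each clean edge is counted at most $s$ times. The total is at least $\ell(N-1)$.
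\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
(a) Fix $j$ vertices. An edge meets them in exactly one prescribed vertex with probability $s/n+O(n^{-2})$, and in two or more with probability $O(n^{-2})$. So all $j$ have degree at most one with probability $(1+o(1))(\lambda e^{-\lambda})^j$. Since $n\lambda e^{-\lambda}\to e^{-\beta}$, the method of factorial moments shows that the number of vertices of degree at most one is asymptotically Poisson with mean $e^{-\beta}$.

Any such vertex violates (I). If its degree is zero, the plaintexts do not span. If they span and the vertex lies only in $S_k$, then the partition $\{\{k\},[M]\setminus\{k\}\}$ has $\delta=0$.

It remains to derive (II) from the crossing bound of Lemma~\ref{lem:hyper} with $\ell=2$. We show that every partition $\cP$ of $[M]$ satisfies
\begin{equation}\label{eq:two}
\sum_{P\in\cP}(2\rk P-1)\geq2n-1.
\end{equation}
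This says $|\cP|\leq2\delta(\cP)+1$, which implies (II) for all $m\geq2$.

Almost surely, each $\rk P$ is the size of a largest matching between the edges in $P$ and their vertices. By the K\"onig--Hall theorem, there is $P'\subseteq P$ with
\[
\rk P=|S(P')|+|P\setminus P'|,\qquad\text{where }S(P')=\bigcup_{k\in P'}S_k.
\]
Thus $2\rk P-1$ is at least $|P\setminus P'|$ if $P'=\emptyset$, and at least $|P\setminus P'|+2|S(P')|-1$ otherwise. Merge intersecting nonempty sets $S(P')$ until disjoint sets $Y_1,\dots,Y_t$ remain. Merging does not increase the sum of the numbers $2|Y|-1$. Add the $u$ uncovered vertices as singleton classes, and let $w$ edges cross the resulting partition of $[n]$. No crossing edge belongs to any $P'$. So the left side of \eqref{eq:two} is at least $2(n-u)-t+w$. If $t\geq1$, then $w\geq2(t+u-1)$ proves \eqref{eq:two}. If $t=0$, then $w=M\geq2n$ does.

(b) Almost surely, every $Qx_k$ is nonzero. In the first regime, the Poisson limit and monotonicity in $M$ give a vertex $i$ of degree at most one, with probability $1-o(1)$. If some vertex has degree zero, that column of $Q$ can be changed freely. Otherwise $i$ lies in exactly one support $S_k$. We can then change column $i$ so that $Qx_k$ changes sign while the other codewords stay fixed. In either case, $Q$ is not determined.

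In the second regime we may assume $\lambda\leq\log n+3\log\log n$, since further plaintexts only help. The expected number of vertices of degree at most two is $O(n\lambda^2e^{-\lambda})=o(1)$. So we may fix supports that satisfy the crossing bound with $\ell=3$. Fix also a row vector $g$ such that $q=gQ$ has no zero entry. We claim that almost surely, for all row vectors $q'$,
\begin{equation}\label{eq:row}
|q'x_k|=|qx_k|\text{ for all }k\quad\Longrightarrow\quad q'\in\T q.
\end{equation}

Partition $[n]$ into the $N$ level sets of $i\mapsto q'_i/q_i$. If $N=1$, the conclusion holds because $qx_1\neq0$ almost surely. So fix a partition with $N\geq2$ classes and $w$ crossing edges. If all edges cross, then $q'$ has $2N<M=w$ real parameters. If some edge lies in one class, the ratio on that class is unimodular and can be normalized to $1$. This leaves $2N-2<3(N-1)\leq w$ parameters.

For fixed $q'$ and a crossing edge $S_k$, the restriction of $q'$ to $S_k$ is not a multiple of that of $q$. So $|q'x_k|^2=|qx_k|^2$ is a nontrivial real polynomial equation in the entries of $x_k$. These $w$ equations involve disjoint sets of variables, and hence define a set of codimension at least $w$. The union of these sets over a semialgebraic family with fewer than $w$ parameters is a null set. There are finitely many partitions, so \eqref{eq:row} follows.

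By \eqref{eq:row}, the plaintexts span: if $vX=0$, then $q+v=\theta q$, and evaluating at $x_1$ gives $\theta=1$ and $v=0$. Finally, suppose that $Q'x_k=\theta_kQx_k$ with $\theta_k\in\T$ for all $k$. Then \eqref{eq:row} gives $gQ'=\theta q$. Hence all $\theta_k$ equal $\theta$, and $Q'=\theta Q$.
\end{proof}

\section{Discussion}

Theorem~\ref{th:random} bears on both regimes reported in \cite{source}. For dense keys and fixed $s$, the identifiability threshold has order $n\log n$. The linear growth seen for $25\leq n\leq200$ therefore cannot persist, whatever algorithm is used. At the threshold, conditions (I) and (II) coincide with high probability. Random sparse plaintexts thus take a generic key directly from case (c) of Theorem~\ref{th:rates} to case (a).

The keys with sparse rows in those experiments have at most six nonzero columns. If a key has $t\geq2$ nonzero columns, negating one of them leaves $\Phi([Q])$ unchanged unless some support contains that column and another of the $t$. This happens with probability at most $M(t-1)s^2/n^2$, which forces a quadratic number of plaintexts for bounded $t$. By Theorem~\ref{th:random}(b), the effect disappears once every column is nonzero, however sparse the rows are. A zero column, in turn, hides a coordinate of the message from the receiver as well.

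Our attack is not claimed to be efficient, and its constants depend on the key. Its exactness in case (a) relies on noiseless ciphertexts. The lower bounds in Theorem~\ref{th:rates} remain valid if independent noise is added, by data processing.

\section{Conclusion}

For generic keys with at least two rows and admissible filters, the ranks of the subfamilies of known plaintexts decide how the cost of key recovery in BCS grows with the accuracy. One partition inequality characterizes identifiability, and a second separates exact recovery from the rate $\epsilon^{-2}$. We leave open a corresponding criterion for one row, where ranks alone cannot suffice, and the optimal dependence of the constants on $m$ and $n$.

\begin{thebibliography}{99}

\bibitem{icc} A.~Flinth \emph{et al.}, ``Bilinear compressive security,'' in \emph{Proc. IEEE Int. Conf. Commun. (ICC)}, 2026.

\bibitem{source} A.~Flinth, S.~Einsele, M.~Kylberg, H.~Orlicki, and G.~Wunder, ``Bilinear compressive security with finitely many samples,'' arXiv preprint, Oct. 2026.

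\bibitem{fmnw} M.~Fickus, D.~G. Mixon, A.~A. Nelson, and Y.~Wang, ``Phase retrieval from very few measurements,'' \emph{Linear Algebra Appl.}, vol.~449, pp.~475--499, 2014.

\bibitem{bce} R.~Balan, P.~G. Casazza, and D.~Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp.~345--356, 2006.

\bibitem{hrwx} M.~Huang, Y.~Rong, Y.~Wang, and Z.~Xu, ``Almost everywhere generalized phase retrieval,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~50, pp.~16--33, 2021.

\bibitem{xu} Z.~Xu, ``The minimum number of measurements for almost-everywhere complex phase retrieval,'' arXiv:2608.15003, 2026.

\bibitem{amoeba} J.~Draisma, S.~Eggleston, R.~Pendavingh, J.~Rau, and C.~H. Yuen, ``The amoeba dimension of a linear space,'' arXiv:2303.13143, 2023.

\bibitem{kornprobst} J.~Kornprobst, A.~Paulus, J.~Knapp, and T.~F. Eibert, ``Phase retrieval for partially coherent observations,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

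\bibitem{llb} Y.~Li, K.~Lee, and Y.~Bresler, ``Optimal sample complexity for blind gain and phase calibration,'' arXiv:1512.07293, 2015.

\bibitem{schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{lovasz} L.~Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977, pp.~45--86.

\bibitem{milnor} J.~W. Milnor, \emph{Topology from the Differentiable Viewpoint}. Princeton Univ. Press, 1997.

\bibitem{mz} D.~Mirandola and G.~Z\'emor, ``Critical pairs for the product Singleton bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~4928--4937, 2015.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, pp.~264--280, 1971.

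\bibitem{ps} E.~M. Palmer and J.~J. Spencer, ``Hitting time for $k$ edge-disjoint spanning trees in a random graph,'' \emph{Period. Math. Hungar.}, vol.~31, pp.~235--240, 1995.

\end{thebibliography}
\end{document}
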